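\documentclass[10pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Khintchine--Kahane type inequalities and $k$-wise independence]{On Khintchine--Kahane type inequalities for $k$-wise independent random vectors and matrices}
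\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sums of $k$-wise independent random vectors in $\ell_\infty^n$ with arbitrary integrable marginals. We show that the expected norm of such a sum differs from its value for independent summands by a relative error of at most $C\log(nk)/k$, whenever this quantity is at most $1$. The same holds for the operator norm of sums of random $n\times n$ matrices, with $C\log(nk)\log^3k/k$ in its place. For Rademacher sums we obtain corresponding estimates on $p$-th moments. We then show that, for $k$ a large fixed multiple of $\log n$, the rate in $\ell_\infty^n$ is optimal up to a factor of order $\log(k/\log n)$. In particular, as $n\to\infty$, the worst relative error in $\ell_\infty^n$ tends to zero if and only if $k/\log n\to\infty$.

\medskip

\noindent 2020 Classification: 60E15, 46B09, 60B20

\noindent Keywords: Khintchine--Kahane inequality, $k$-wise independence, random matrices, empirical processes.
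\end{abstract}

\maketitle

\section{Introduction}

This paper concerns Kahane's extension of Khintchine's inequality to normed spaces. Let $\bar\eps_1,\dots,\bar\eps_N$ be independent random signs, each uniform on $\{-1,1\}$, and let $a_1,\dots,a_N$ belong to a real normed space $\cX$. The inequality (see \cite[Chapter 4]{LT}) says that for $p\ge1$,
\begin{equation}\label{kahane}
\Big(\EE\Big\|\sum_{i=1}^N\bar\eps_ia_i\Big\|^p\Big)^{1/p}\le C\sqrt p\;\EE\Big\|\sum_{i=1}^N\bar\eps_ia_i\Big\|.
\end{equation}
Here and below, $C$ and $c$ are positive universal constants, which may change from line to line. When $\cX=\R$, the expectation on the right is comparable to $(\sum a_i^2)^{1/2}$. In other spaces it is a much subtler quantity; in $\ell_\infty^n$, its order is described by the theorem of Bednorz and Lata{\l}a \cite{BL}. We ask how much independence is needed to determine it.

\begin{definition}
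Random vectors $X_1,\dots,X_N$ are \emph{$k$-wise independent} if every subfamily with at most $k$ members is independent. We write $\bar X_1,\dots,\bar X_N$ for independent random vectors with the same individual laws, and put $S=\sum X_i$ and $\bar S=\sum\bar X_i$. A \emph{Rademacher vector} is a family $\eps=(\eps_i)_{i\le N}$ of random variables, each uniform on $\{-1,1\}$.
\end{definition}

For $k\ge2$, define
\begin{equation}\label{constant}
\Delta(\cX,p,k)=\sup\left|\frac{\big(\EE\|\sum\eps_ia_i\|^p\big)^{1/p}}{\big(\EE\|\sum\bar\eps_ia_i\|^p\big)^{1/p}}-1\right|,
\end{equation}
where the supremum is over all $N$, all $a_1,\dots,a_N\in\cX$ not all zero, and all $k$-wise independent Rademacher vectors $\eps$. When this number is small, every upper or lower estimate on the $p$-th moment of Rademacher sums in $\cX$ remains true under $k$-wise independence, with nearly the same constant. Pass and Spektor \cite{PS} studied the scalar case, as part of the general problem of deciding which properties of independent sequences survive under $k$-wise independence. They noted that nothing is lost when $p\le k$ is an even integer, and their main theorem shows that $\Delta(\R,p,2)=\infty$ for $p>2$. We consider two questions.
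\begin{enumerate}
\item[1.] How large must $k$ be, in terms of $\cX$, for $\Delta(\cX,p,k)$ to be small?
\item[2.] At what rate does $\Delta(\cX,p,k)$ then decrease?
\end{enumerate}

The usual tool under limited independence is the matching of even moments; see \cite{SSS,Sk}, and \cite{Su} for a recent combination with chaining. For symmetric $n\times n$ matrices it gives $\EE\|S\|\le(\EE\tr\bar S^q)^{1/q}$ for even $q\le k$. This bound is one-sided, and even for Rademacher sums it may exceed $\EE\|\bar S\|$ by a factor of order $\sqrt{\log n}$. Two-sided comparisons are known for one or several halfspaces \cite{DGJSV,DKN,KSV}, with $k$ polynomial in the number of linear forms. The generator of \cite{OST} handles $n$ halfspaces at a cost polylogarithmic in $n$, but it is a specific construction rather than an arbitrary $k$-wise independent law. For arbitrary laws, the closest precedent we know is Bazzi's theorem \cite{Ba} that $O(\log^2n)$-wise independence determines, up to a fixed error, the probability of a DNF formula with $n$ terms.

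Our main result, Theorem \ref{main}, is not restricted to signs. It shows that for any $k$-wise independent integrable random vectors in $\ell_\infty^n$,
\begin{equation}\label{intro}
\big|\,\EE\|S\|-\EE\|\bar S\|\,\big|\le C\,\frac{\log(nk)}{k}\;\EE\|\bar S\|,
\end{equation}
provided that the factor in front of $\EE\|\bar S\|$ is at most $1$. The summands need not be bounded, symmetric or identically distributed, so \eqref{intro} covers every empirical process indexed by $n$ integrable functions. With the factor multiplied by $\log^3k$, the same statement holds for the operator norm of random $n\times n$ matrices. Thus $k$ of order $\log n\,(\log\log n)^3$ determines the expected norm of any such sum to any fixed relative accuracy.

We then deduce that $\Delta(\ell_\infty^n,p,k)\le C(\log n+p\log k)/k$ whenever the right side is at most $1$, with analogous bounds for matrices and for arbitrary finite dimensional spaces. Conversely, we show that $\Delta(\ell_\infty^n,p,\lfloor K\log n\rfloor)\ge c/(K\log K)$ for fixed $p\ge1$ and $K\ge2$ and all large $n$. For fixed $p$, this answers the first question for $\ell_\infty^n$ and, up to powers of $\log\log n$, for matrices. It answers the second for $\ell_\infty^n$, up to a logarithmic factor, when $k$ is proportional to $\log n$.

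The proof replaces the maximizing coordinate, or eigenvector, by a polynomial of low degree. This step resembles Razborov's proof \cite{Ra} of Bazzi's theorem. It produces weights which sum to one but may be negative. We control the effect of their signs by a logarithmic integral of their Fourier transform, which can be estimated by second moments once a little noise has been added. The use of bounded independence together with noise comes from \cite{HLV}; see also \cite{FK} for matrix products. Our noise averages a summand with fresh copies of itself, which allows us to remove it afterwards by convexity.

\section{A general estimate on approximation in low degree}\label{general}

We begin with some notation. Let $\bar P=\otimes_v\mu_v$ be a product probability measure of full support on a finite product set. Let $\cK$ be the set of probability measures on this set under which the coordinates are $k$-wise independent with marginals $\mu_v$. Functions take values in a finite dimensional complex Hilbert space. We write $\|\cdot\|_Q$ for the norm of $L_2(Q)$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\bar P)$. The norm of a matrix is its operator norm.

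Let $E_v$ denote integration of the coordinate $v$ against $\mu_v$. Every function has the orthogonal decomposition $\psi=\sum_I\psi_I$, where $\psi_I=\prod_{v\in I}(1-E_v)\prod_{v\notin I}E_v\,\psi$. Put
\[
\cN\psi=\sum_v(1-E_v)\psi=\sum_I|I|\psi_I,\qquad \Pi_j\psi=\sum_{|I|\le j}\psi_I .
\]
We say that $\psi$ has degree at most $j$ if $\Pi_j\psi=\psi$. A function of degree at most $k$ has the same mean under all $Q\in\cK$. Hence $\|\psi\|_Q=\|\psi\|_2$ if $\psi$ has degree at most $k/2$. With $\ell=\lfloor k/2\rfloor-1$, define the seminorms
\[
[\psi]_\theta=\|e^{\theta\cN}\psi\|_2,\qquad \err(\psi)=\max_{Q\in\cK}\|\psi-\Pi_\ell\psi\|_Q .
\]
The first involves only the product measure. The next lemma uses it to control the second, by means of exponential weights as in \cite{CT}.

\begin{lemma}\label{propagation}
Let $V=B+\sum_vV_v(x_v)$, where the constant $B$ and the values of the $V_v$ are Hermitian matrices, and suppose that $\|\sum_v\EE V_v^2\|\le s$.
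\begin{enumerate}
\item[(a)] For $j\ge1$, the function $(\Pi_jV-V\Pi_j)\psi$ has degree at most $j+1$, and its $L_2(\bar P)$ norm is at most $\sqrt{s(j+1)}\,\|\psi-\Pi_{j-1}\psi\|_2$.
\item[(b)] If $s=k/100\ge1$ and $0<\theta\le1$, then
\[
\err(e^{\ii V}\psi)\le\err(\psi)+ke^{-\theta k/5}[\psi]_\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Absorbing the means into $B$, we may assume that $\EE V_v=0$. Multiplication by $V$ is self-adjoint and raises the degree by at most one. It therefore equals $V_0+V_++V_+^*$, where $V_0$ is self-adjoint and commutes with $\cN$, and
\[
V_+\psi=\sum_I\sum_{v\in I}V_v\psi_{I\setminus\{v\}}
\]
raises the eigenvalue of $\cN$ by one. Orthogonality in $I$, the Cauchy--Schwarz inequality in $v$, and independence give
\begin{equation}\label{creation}
\|V_+\psi\|_2^2\le\sum_I(|I|+1)\sum_{v\notin I}\|V_v\psi_I\|_2^2\le s\,\langle(\cN+1)\psi,\psi\rangle .
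\end{equation}
Now $\Pi_jV-V\Pi_j=V_+^*(\Pi_{j+1}-\Pi_j)-V_+(\Pi_j-\Pi_{j-1})$. The two terms have orthogonal ranges, and each has norm at most $\sqrt{s(j+1)}$. This proves (a).

For (b), let $\psi_t=e^{\ii tV}\psi$ and $g_t=e^{\theta(1-t/2)\cN}\psi_t$ for $0\le t\le1$. Since $e^{u\cN}Ve^{-u\cN}=V_0+e^uV_++e^{-u}V_+^*$ and $4\sinh\theta\le5\theta$, inequality \eqref{creation} yields
\[
\frac d{dt}\|g_t\|_2^2\le-\theta\langle\cN g_t,g_t\rangle+5\theta\|V_+g_t\|_2\|g_t\|_2\le\theta(1+7s)\|g_t\|_2^2 .
\]
Thus $[\psi_t]_{\theta/2}\le e^{4\theta s}[\psi]_\theta$, and so
\begin{equation}\label{tail}
\|\psi_t-\Pi_{\ell-1}\psi_t\|_2\le e^{4\theta s-\theta\ell/2}[\psi]_\theta\le e^{-\theta k/5}[\psi]_\theta .
\end{equation}
Differentiating $e^{\ii(1-t)V}\Pi_\ell\psi_t$ gives the pointwise identity
\[
\psi_1-\Pi_\ell\psi_1=e^{\ii V}(\psi-\Pi_\ell\psi)-\ii\int_0^1e^{\ii(1-t)V}(\Pi_\ell V-V\Pi_\ell)\psi_t\,dt .
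\]
We take norms in $L_2(Q)$. The exponentials are unitary at each point, and $(\Pi_\ell V-V\Pi_\ell)\psi_t$ has degree at most $k/2$, so its norm may be computed under $\bar P$. The result follows from (a) and \eqref{tail}.
\end{proof}

We now fix the setting for the main argument. Let $A$ be a real symmetric $n\times n$ matrix. Let $\mu_1,\dots,\mu_N$ be the laws of finitely valued random real symmetric $n\times n$ matrices $X_i$, and assume that
\begin{equation}\label{standing}
\EE X_i=0,\qquad\Big\|\sum_i\EE X_i^2\Big\|\le k^4,\qquad\|A\|\le k^4 .
\end{equation}
If all these matrices are diagonal, put $D=1$. Otherwise, put $D=\lceil3\log_2k\rceil+1$. Set
\[
J=2^{D-1},\qquad L=\log(nk),\qquad\eta=10^5DL/k,\qquad\delta=(nk)^{-30}.
\]
We assume throughout that $D^3L/k$ is less than a sufficiently small universal constant. In particular, $k$ is large and $D\eta$ is small.

For a vector $m=(m_1,\dots,m_N)$ of positive integers, let $\Omega_m=\prod_i(\operatorname{supp}\mu_i)^{m_i}$, with the product measure. A point $\omega=(x_{i,l})$ of $\Omega_m$ consists of $N$ blocks, and each $x_{i,l}$ counts as a separate coordinate. Put
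\[
Y(\omega)=A+\sum_{i=1}^N\frac1{m_i}\sum_{l=1}^{m_i}x_{i,l}.
\]
On $\Omega=\Omega_{(1,\dots,1)}$ we have $Y=A+S$. A \emph{step} from $\omega$ produces a random point $\omega'\in\Omega_{m'}$ as follows: independently for each $i$, with probability $\eta m_i$, a fresh sample from $\mu_i$ is appended to the $i$-th block. We only take steps when $\max m_i\le D$. Write $(\cR g)(\omega)=\EE g(\omega')$.

A function $\psi$ on $\Omega_m$ can be regarded as a function on $\Omega_{m'}$, and this changes neither $[\psi]_\theta$ nor $\err(\psi)$. The exchange argument below is related to the fact that a sum of i.i.d.\ variables has maximal correlation less than one with its partial sums \cite{DKS}.

\begin{lemma}\label{noise}
Let $g$ be matrix valued, with $\|g\|\le1$ everywhere, and invariant under permutations within each block. Then, for every function $\psi$ on $\Omega_m$ and every $j\ge1$,
\[
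[(\cR g)\psi]_{\eta/(4j+4)}\le[\psi]_{\eta/(4j)},\qquad
\err\big((\cR g)\psi\big)\le\max_{m'}\,\err\big(g|_{\Omega_{m'}}\psi\big),
\]
where $m'$ ranges over the possible outcomes of one step.
\end{lemma}

\begin{proof}
In each block which grows, mark one of the old coordinates uniformly at random. Each old coordinate is then marked with probability $\eta$. Let $\sigma_i$ be the operator on $L_2(\Omega_{m'})$ which exchanges the marked and the new coordinate of block $i$. For $t>0$, put
\[
Z_t=\prod_{i:\,m_i'>m_i}\Big(1+\frac{t-1}2(1-\sigma_i)\Big).
\]
This operator is positive, has inverse $Z_{1/t}$, and commutes with multiplication by $g$. For functions $\psi,\phi$ on $\Omega_m$, we therefore have, in $L_2(\Omega_{m'})$,
\[
|\langle g\psi,\phi\rangle|\le\langle Z_t\psi,\psi\rangle^{1/2}\langle Z_{1/t}\phi,\phi\rangle^{1/2}.
\]
As $\psi$ does not depend on the new coordinates, each $\sigma_i$ in $\langle Z_t\psi,\psi\rangle$ may be replaced by $E_v$, where $v$ is the marked coordinate. Let $\cN_i$ be the sum of $1-E_v$ over the old coordinates of block $i$. Averaging over $m'$ and the marks gives
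\[
\EE\langle Z_t\psi,\psi\rangle=\Big\langle\prod_i\Big(1+\frac{\eta(t-1)}2\cN_i\Big)\psi,\psi\Big\rangle\le[\psi]^2_{\eta(t-1)/4},
\]
since the factors are positive and commute. Taking $t=1+1/j$, we obtain
\[
|\langle(\cR g)\psi,\phi\rangle|\le[\psi]_{\eta/(4j)}\,[\phi]_{-\eta/(4j+4)},
\]
and the first inequality follows by duality.

For the second, note that integration of the new coordinates commutes with $\Pi_\ell$, and that appending independent coordinates preserves $k$-wise independence. It remains to apply Jensen's inequality.
\end{proof}

We next define random matrices $U_r(\omega,z)$, for $z\in\mathbb C$. Take one step from $\omega$ to $\omega'$, and put
\[
U_1(\omega,z)=e^{zY(\omega')},\qquad U_{r+1}(\omega,z)=U_r'(\omega',z/2)\,U_r''(\omega',z/2),
\]
where $U_r'$ and $U_r''$ are copies of $U_r$ which are independent given $\omega'$. The same randomness is used for all $z$. Thus, for $x\in\Omega$,
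\begin{equation}\label{product}
U(x,z):=U_D(x,z)=e^{zY_1/J}\cdots e^{zY_J/J},
\end{equation}
where each $Y_w$ is the value of $Y$ after $D$ steps from $x$. The random choices made in the steps do not depend on $x$. For real $\xi$, average over these choices to define
\[
K_r(\omega,\xi)=\EE\,U_r(\omega,\ii\xi)\otimes\overline{U_r(\omega,\ii\xi)} .
\]

\begin{proposition}\label{lowdegree}
Let $0\le\xi\le k$, let $K$ be an entry of $K_D(\cdot,\xi)$, and let $f$ be a scalar function on $\Omega$ of degree at most $k/20$. Then $\err(Kf)\le\delta\|f\|_2$.
\end{proposition}

\begin{proof}
Consider first the diagonal case, where we separate large and small total variance as in \cite{GKM}. Up to a constant of modulus one, a nonzero entry has the form
\[
K=\prod_i\big((1-\eta)u_i^2+\eta\,u_i\,\EE u_i\big),\qquad u_i=\exp\Big(\frac{\ii\xi}2\big((x_i)_{aa}-(x_i)_{bb}\big)\Big).
\]
Let $\tau=\sum_i(1-|\EE u_i|)$. If $\tau>k/2000$, then $|K|\le e^{-\eta\tau}\le e^{-50L}$ everywhere, and so $\err(Kf)\le2e^{-50L}\|f\|_2$.

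If $\tau\le k/2000$, write $u_i=\gamma_ie^{\ii\alpha_i(x_i)}$, where $|\alpha_i|\le\pi$ and the unimodular constant $\gamma_i$ is chosen so that $\EE e^{\ii\alpha_i}=|\EE u_i|$. Since $\alpha^2\le5(1-\cos\alpha)$ for $|\alpha|\le\pi$, we have $\sum\EE\alpha_i^2\le5\tau$. Expanding the product expresses $K$ as a combination of functions $e^{\ii V}$, where $V=\sum t_i\alpha_i$ with $t_i\in\{1,2\}$. The moduli of the coefficients sum to at most one. As $20\tau\le k/100$, Lemma \ref{propagation}(b) with $\theta=1$ gives $\err(Kf)\le ke^{-k/5+k/20}\|f\|_2\le\delta\|f\|_2$.

In the general case, put $G_r=K_r(\cdot,2^{r-D}\xi)$ and $V=(\xi/J)(Y\otimes1-1\otimes Y)$. By conditional independence,
\[
G_1=\cR(e^{\ii V}),\qquad G_{r+1}=\cR(G_r^2).
\]
All these functions have norm at most one and are invariant under permutations within blocks. On each $\Omega_m$, the function $V$ satisfies the hypothesis of Lemma \ref{propagation}(b), because $4k^4\xi^2/J^2\le4\le k/100$.

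Let $\theta_r=\eta/(4(2D-r))$ and $\beta=ke^{-\eta k/(40D)}$. We claim that, for $1\le r\le D$ and every $\psi$ on $\Omega_m$ with $\max m_i\le D+1-r$,
\begin{equation}\label{induction}
\err(G_r\psi)\le\err(\psi)+2^{r-1}\beta\,[\psi]_{\theta_r}.
\end{equation}
For $r=1$, this follows from Lemmas \ref{propagation}(b) and \ref{noise}. Suppose that it holds for some $r<D$. Applying it twice on $\Omega_{m'}$, we get
\[
\err(G_r^2\psi)\le\err(\psi)+2^{r-1}\beta\big([\psi]_{\theta_r}+[G_r\psi]_{\theta_r}\big)\le\err(\psi)+2^r\beta\,[\psi]_{\theta_{r+1}},
\]
by the first inequality of Lemma \ref{noise} with $j=2D-r-1$. The second inequality of that lemma completes the induction.

Finally, take $r=D$ and let $\psi$ be $f$ times a basis vector. Then $\err(\psi)=0$ and $[\psi]_{\theta_D}\le e^{\eta k/(80D)}\|f\|_2$. Since $J\le2k^3$, we conclude that $\err(Kf)\le2k^4e^{-\eta k/(80D)}\|f\|_2\le\delta\|f\|_2$.
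\end{proof}

\section{Arbitrary summands: the expected largest eigenvalue}

The following theorem is our main result. Its diagonal case contains \eqref{intro}.

\begin{theorem}\label{main}
There is a universal constant $C$ with the following property. Let $k\ge2$, let $X_1,\dots,X_N$ be $k$-wise independent, integrable, centered, real symmetric random $n\times n$ matrices, and let $A$ be a real symmetric $n\times n$ matrix. Put
\[
\kappa=\begin{cases}\log(nk)/k&\text{if $A$ and all the $X_i$ are diagonal},\\ \log(nk)\log^3k/k&\text{otherwise}.\end{cases}
\]
If $C\kappa\le1$, then
\begin{equation}\label{theorem}
\big|\EE\lmax(A+S)-\EE\lmax(A+\bar S)\big|\le C\kappa\,\EE\|\bar S\|.
\end{equation}
Moreover, $\big|\EE\|S\|-\EE\|\bar S\|\big|\le C\kappa\,\EE\|\bar S\|$, and for this the $X_i$ need not be centered.
\end{theorem}

The proof uses a limiting form of a classical inequality of complex analysis.

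\begin{lemma}\label{logintegral}
Let $F$ be an entire function which is real on $\R$ and satisfies $F(0)=1$. Suppose that $M\in\R$ and that $e^{-Mz}F(z)$ is bounded for $\operatorname{Re}z\ge0$. Then
\[
F'(0)\le M+\frac1\pi\int_0^\infty\log|F(\ii\xi)|^2\,\frac{d\xi}{\xi^2}.
\]
\end{lemma}

\begin{proof}
We apply the Poisson--Jensen inequality for bounded analytic functions in a half-plane \cite[Chapter III]{Ko} to $e^{-Mz}F(z)$. It states that, for $t>0$,
\[
\log|F(t)|-Mt\le\frac1\pi\int_{-\infty}^\infty\frac{t\log|F(\ii\xi)|}{t^2+\xi^2}\,d\xi,
\]
and that the integral converges absolutely. The function $\log|F(\ii\xi)|$ is even, and is $O(\xi^2)$ near zero. Divide by $t$ and let $t\to0$, using dominated convergence.
\end{proof}

We first compare any $k$-wise independent law with a noisy version of any other.

\begin{proposition}\label{comparison}
Keep the assumptions of Section \ref{general}, including \eqref{standing}, and let $P,Q\in\cK$ be measures on $\Omega$. Let $Y^\circ$ be the value of $Y$ after $D$ steps from a point with law $Q$. Then
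\[
\EE_P\lmax(A+S)\le\EE\lmax(Y^\circ)+2D\eta\,\EE_P\|S\|+L/k .
\]
\end{proposition}

\begin{proof}
Let $x$ have law $P$, and obtain $\tilde x$ by resampling each $x_i$ from $\mu_i$, independently with probability $\eta$. The law $\tilde P$ of $\tilde x$ belongs to $\cK$, and $\EE[f(\tilde x)\mid x]=((1-\eta)^{\cN}f)(x)$. Put $h=\lfloor k/20\rfloor$. For $\varphi:\Omega\to[-1,1]$, let $\hat\varphi$ be the real function of degree at most $h$ determined by
\begin{equation}\label{hat}
\EE_{\bar P}[\hat\varphi f]=\EE[\varphi(x)f(\tilde x)]\quad\text{for all $f$ of degree at most $h$}.
\end{equation}
Then $\|\hat\varphi\|_2\le1$ and $\hat1=1$. We need two further properties. First, if $q$ has degree at most $\ell$, then
\begin{equation}\label{extend}
\big|\EE_{\bar P}[\hat\varphi q]-\EE[\varphi(x)q(\tilde x)]\big|\le\|(1-\eta)^{\cN}(q-\Pi_hq)\|_P\le e^{-\eta k/20}\|q\|_2\le\delta\|q\|_2 .
\end{equation}
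Second, if $V$ is a real function of degree at most one, then
\begin{equation}\label{linear}
\|V\hat\varphi\|_2\le\sqrt k\,\|V\|_2 .
\end{equation}
Indeed, if $\|g\|_2=1$, then \eqref{hat} and Lemma \ref{propagation}(a) give
\[
|\EE_{\bar P}[\hat\varphi Vg]|\le\EE_{\tilde P}|\Pi_h(Vg)|\le\EE_{\tilde P}|V\Pi_hg|+\|(\Pi_hV-V\Pi_h)g\|_2\le(1+\sqrt{h+1})\|V\|_2 .
\]

Let $\rho(x)$ be the orthogonal projection onto a real top eigenvector of $A+S(x)$, and define $\hat\rho$ entry by entry. The matrix $\hat\rho$ is real and symmetric and has trace one at every point of $\Omega$, although it need not be positive. With $U$ as in \eqref{product}, set
\[
F(y,z)=\tr\big(\hat\rho(y)\,U(y,z)\big),\qquad y\in\Omega .
\]
In what follows, $\EE_Q$ averages over $y$ with law $Q$ and over the steps. Since $\|e^{zY}\|=e^{\lmax(Y)\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$, Lemma \ref{logintegral} applies with $M=J^{-1}\sum_w\lmax(Y_w)$. The probability space is finite, and Jensen's inequality gives
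\begin{equation}\label{master}
\frac1J\sum_w\EE_Q\tr(\hat\rho Y_w)\le\EE\lmax(Y^\circ)+\frac1\pi\int_0^\infty\log\EE_Q|F(y,\ii\xi)|^2\,\frac{d\xi}{\xi^2}.
\end{equation}

The fresh samples are centered, so the conditional mean of $Y_w$ given $y$ is $A+\alpha S(y)$, for a constant $\alpha\in[1-D\eta,1]$. By \eqref{hat}, the left side of \eqref{master} equals
\[
\EE_P\tr\big(\rho\,(A+\alpha(1-\eta)S)\big)\ge\EE_P\lmax(A+S)-2D\eta\,\EE_P\|S\| .
\]
It remains to bound the last term of \eqref{master} by $L/k$. We use three estimates on $\EE_Q|F|^2$.

Let $\|\cdot\|_*$ denote the trace norm. For every real $\xi$, the matrix $U(y,\ii\xi)$ is unitary, so
\begin{equation}\label{high}
\EE_Q|F(y,\ii\xi)|^2\le\EE_Q\|\hat\rho\|_*^2\le n\sum_{a,b}\|\hat\rho_{ab}\|_2^2\le n^3 .
\end{equation}

Next, $|F(y,\ii\xi)|^2$ is even in $\xi$ and equals one at zero. Its second derivative is at most $4\|\hat\rho\|_*^2(J^{-1}\sum_w\|Y_w\|)^2$. Once the choices in the steps are fixed, the entries of $Y_w$ have degree at most one in $y$. Using $\|Y_w\|^2\le\tr Y_w^2$, then \eqref{linear} and \eqref{standing}, we find that
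\begin{equation}\label{low}
\EE_Q|F(y,\ii\xi)|^2\le1+2\xi^2n^3k\,\EE\tr(Y^\circ)^2\le1+4n^4k^9\xi^2 .
\end{equation}

The main estimate is that
\begin{equation}\label{middle}
\EE_Q|F(y,\ii\xi)|^2\le1+6n^4\delta\qquad(0\le\xi\le k).
\end{equation}
To prove it, write the left side as $\sum_{a,b,c,d}\EE_Q[\hat\rho_{ab}\hat\rho_{cd}K]$, where $K=\EE\,U_{ab}\overline{U_{cd}}$ is an entry of $K_D(\cdot,\xi)$. Let $q=\Pi_\ell(K\hat\rho_{cd})$, so that $\|q\|_2\le1$. We apply Proposition \ref{lowdegree} under $Q$, then \eqref{extend}, and then Proposition \ref{lowdegree} under $\tilde P$. This shows that consecutive terms in the list
\[
\EE_Q[\hat\rho_{ab}\hat\rho_{cd}K],\quad\EE_Q[\hat\rho_{ab}q]=\EE_{\bar P}[\hat\rho_{ab}q],\quad\EE[\rho_{ab}(x)q(\tilde x)],\quad\EE[\rho_{ab}(x)(K\hat\rho_{cd})(\tilde x)]
\]
differ by at most $\delta$. Summing over the indices gives
\[
\EE_Q|F(y,\ii\xi)|^2\le\Big|\EE\Big[\tr\big(\rho(x)U(\tilde x,\ii\xi)\big)\,\overline{F(\tilde x,\ii\xi)}\Big]\Big|+3n^4\delta .
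\]
The trace has modulus at most one, as $\rho(x)$ is a projection of rank one. If $\nu$ is the maximum of the left side over $Q\in\cK$, it follows that $\nu\le\sqrt\nu+3n^4\delta\le(1+\nu)/2+3n^4\delta$. This is \eqref{middle}.

Now let $\xi_0=(nk)^{-20}$, and use \eqref{low} on $(0,\xi_0)$, \eqref{middle} on $[\xi_0,k]$ and \eqref{high} on $(k,\infty)$. The last term of \eqref{master} is at most
\[
\frac1\pi\Big(4n^4k^9\xi_0+\frac{6n^4\delta}{\xi_0}+\frac{3\log n}k\Big)\le\frac Lk .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The number $\kappa$ is comparable to $D^3L/k$, so the smallness assumption of Section \ref{general} holds if the constant in the theorem is large enough. We first prove that the left side of \eqref{theorem} is at most $C\kappa$ when the $X_i$ are finitely valued, \eqref{standing} holds and $\EE\|\bar S\|\le1$. Write $\Lambda=\EE\lmax(A+\bar S)$.

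\emph{The upper bound.} Take $Q=\bar P$ in Proposition \ref{comparison}. Selecting one member of each block uniformly at random produces independent matrices with laws $\mu_i$. By convexity, $\EE\lmax(Y^\circ)\le\Lambda$. Therefore
\[
\EE_P\lmax(A+S)\le\Lambda+2D\eta\,\EE_P\|S\|+L/k .
\]
Apply this to the matrices $X_i\oplus(-X_i)$, with $0$ in place of $A$. Replacing $n$ by $2n$ at most doubles $L$ and $\eta$, and we obtain $\EE_P\|S\|\le2$. Consequently,
\begin{equation}\label{upper}
\EE_P\lmax(A+S)\le\Lambda+5D\eta\qquad\text{for all }P\in\cK .
\end{equation}

\emph{The lower bound.} Now take $P=\bar P$ and any $Q\in\cK$. Proposition \ref{comparison} gives $\Lambda\le\EE\lmax(Y^\circ)+3D\eta$. After $D$ steps, every block has size $m_i\le D+1$, so the original summand $x_{i,1}$ has weight at least $1/(D+1)$ in it. Hence
\[
Y^\circ=\frac1{D+1}\Big(A+\sum_ix_{i,1}\Big)+\frac D{D+1}\Big(A+\sum_i\sum_{l\le m_i}w_{i,l}\,x_{i,l}\Big),
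\]
where $(w_{i,l})_l$ is a probability vector depending only on $m_i$. Choose indices $l_i$ independently according to these vectors. The law of $(x_{i,l_i})_i$ belongs to $\cK$, so convexity and \eqref{upper} give
\[
\Lambda-3D\eta\le\frac1{D+1}\,\EE_Q\lmax(A+S)+\frac D{D+1}(\Lambda+5D\eta).
\]
Thus $\EE_Q\lmax(A+S)\ge\Lambda-11D^2\eta$. Since $D^2\eta\le C\kappa$, the special case is proved.

The restriction to finitely many values can be dropped. To see this, replace each $X_i$ by its conditional expectation on a finite sub-$\sigma$-field of $\sigma(X_i)$. This preserves the hypotheses, and we may pass to the limit in $L_1$.

\emph{Truncation.} In the general case, we may normalize so that $\EE\|\bar S\|=1$ and $\lmax(A)=0$. The function $M(y)=\lmax(A+y)$ is then $1$-Lipschitz and vanishes at zero. By symmetrization, $\EE\max_i\|\bar X_i\|\le2$, so with probability at least $1/2$ no $\|\bar X_i\|$ exceeds $4$. Considering the events on which exactly one does, we get
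\begin{equation}\label{jumps}
\sum_i\EE\|X_i\|\mathbf 1_{\{\|X_i\|>4\}}\le4 .
\end{equation}
Let $B_i=\{\|X_i\|>k^2\}$, $X_i'=X_i\mathbf 1_{B_i^c}$ and $S'=\sum X_i'$. We claim that for every set $I$ of indices, and every $(k-1)$-wise independent law of $(X_i)_{i\in I}$ with the given marginals,
\begin{equation}\label{crude}
\EE\Big\|\sum_{i\in I}X_i'\Big\|^2\le Ck^2 .
\end{equation}
By \eqref{jumps} and pairwise independence, the sum of the norms of the terms with $\|X_i'\|>4$ has second moment at most $16+4k^2$. Let $T$ be the sum of the other terms, $\bar T$ its independent version, and $q$ the even member of $\{k-2,k-1\}$. Then $\EE\|T\|^q\le\EE\tr\bar T^q\le n\EE\|\bar T\|^q$ and $\EE\|\bar T\|\le5$. For independent centered random vectors $\zeta_i$ of norm at most $8$, we have
\[
\Big(\EE\Big\|\sum\zeta_i\Big\|^q\Big)^{1/q}\le Cq\Big(\EE\Big\|\sum\zeta_i\Big\|+8\Big)
\]
by \cite[Theorem 6.20]{LT}. Applying this to $\bar T-\EE\bar T$, and using $n^{1/q}\le e$, proves \eqref{crude}.

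The Lipschitz property of $M$ gives the pointwise bound
\[
\Big|M(S)-M(S')-\sum_iM(X_i)\mathbf 1_{B_i}\Big|\le2\sum_i\mathbf 1_{B_i}\Big(\Big\|\sum_{j\ne i}X_j'\Big\|+\sum_{j\ne i}\|X_j\|\mathbf 1_{B_j}\Big).
\]
Conditionally on $B_i$, the other summands are $(k-1)$-wise independent with unchanged marginals. Also, $\sum\PP(B_i)\le4/k^2$. By \eqref{jumps} and \eqref{crude}, the right side therefore has expectation at most $C/k$. The same holds for the $\bar X_i$, and $\sum_i\EE M(X_i)\mathbf 1_{B_i}$ depends only on the marginals. So we may replace the $X_i$ by the $X_i'$ on the left side of \eqref{theorem}, at a cost of $C/k$.

Next, let $A'$ be obtained from $A$ by raising all eigenvalues below $-k^3$ to $-k^3$. Suppose that a unit vector $u$ has a component of length $t$ in the corresponding spectral subspace. Since $|M(y)|\le\|y\|$, we have $u^{T}(A'+y)u\le M(y)+4\|y\|t-k^3t^2$. It follows that
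\[
0\le\lmax(A'+y)-M(y)\le4\|y\|^2/k^3 .
\]
By \eqref{crude}, replacing $A$ by $A'$ also costs at most $C/k$.

Finally, the matrices $(X_i'-\EE X_i')/9$ and $(A'+\EE S')/9$ satisfy \eqref{standing}, and the corresponding independent sum has expected norm at most one, by \eqref{jumps} and \eqref{crude}. All these reductions preserve diagonal matrices, so \eqref{theorem} follows from the special case.

For the last assertion, apply \eqref{theorem} to the centered versions of $X_i\oplus(-X_i)$, with $A=\EE S\oplus(-\EE S)$. Then use $\EE\|\bar S-\EE\bar S\|\le2\EE\|\bar S\|$ and enlarge $C$.
\end{proof}

\section{Rademacher vectors: the order of $\Delta(\cX,p,k)$}

We now return to the questions in the introduction. Let $M_n$ be the space of real $n\times n$ matrices with the operator norm. The map $a\mapsto\left(\begin{smallmatrix}0&a\\a^T&0\end{smallmatrix}\right)$ embeds it isometrically in the symmetric matrices, so the last assertion of Theorem \ref{main} applies in $M_n$ as well.

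\begin{theorem}\label{moments}
Let $p\ge1$ and $k\ge2$, and let $\cX$ be a real normed space of dimension $d$. Each of the following inequalities holds whenever its right side is at most $1$:
\begin{align*}
\Delta(\ell_\infty^n,p,k)&\le C\,\frac{\log n+p\log k}k,\\
\Delta(M_n,p,k)&\le C\,\frac{(\log n+p\log k)\log^3k}k,\\
\Delta(\cX,p,k)&\le C\,\frac{(d+p)\log k}k .
\end{align*}
\end{theorem}

\begin{proof}
For the first two inequalities, we may take the $a_i$ to be diagonal or symmetric $n\times n$ matrices, respectively. Let $S=\sum\eps_ia_i$. The case $p=1$ is contained in Theorem \ref{main}, so let $p>1$.

We use the Poisson representation of max-stable laws \cite{dH}. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one. Let $S_1,S_2,\dots$ be independent copies of $S$, independent also of the process. Then
\[
\PP\Big(\sup_l\Gamma_l^{-1/p}\|S_l\|\le u\Big)=\exp\big(-u^{-p}\,\EE\|S\|^p\big),
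\]
and hence
\begin{equation}\label{poisson}
\EE\sup_l\Gamma_l^{-1/p}\|S_l\|=\gamma_p\,(\EE\|S\|^p)^{1/p},\qquad\gamma_p=\EE\,\Gamma_1^{-1/p}\in[1,\infty).
\end{equation}

Let $q$ be an even integer in $[2p,2p+2]$, so that $q\le k$, and put $r=nk^{2q}$. By \eqref{kahane},
\[
\EE\|S\|^q\le\EE\tr\bar S^q\le n\big(C\sqrt q\,\EE\|\bar S\|\big)^q .
\]
As $2\le q/p\le4$, we have $\EE\,\Gamma_l^{-q/p}\le Cl^{-2}$ for $l\ge5$. Therefore
\[
\EE\sup_{l>r}\Gamma_l^{-1/p}\|S_l\|\le\Big(\frac Cr\,\EE\|S\|^q\Big)^{1/q}\le\frac Ck\,\EE\|\bar S\| .
\]
This estimate and \eqref{poisson} hold for $\bar S$ too.

Conditionally on the process, $\max_{l\le r}\Gamma_l^{-1/p}\|S_l\|$ is the norm of a block diagonal matrix of size $nr$, which is a sum of $k$-wise independent terms. We apply Theorem \ref{main} to it and integrate over the process. Since $\log(nrk)\le C(\log n+p\log k)$, the first two inequalities follow from \eqref{poisson}.

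For the third, take a $(1/k)$-net of the unit sphere of $\cX^*$ with $n\le(3k)^d$ points. It defines a linear map from $\cX$ to $\ell_\infty^n$ which multiplies norms by factors in $[1-1/k,1]$. Now use the first inequality.
\end{proof}

We show next that the dependence on $k/\log n$ cannot be substantially improved.

\begin{proposition}\label{sharp}
Fix $p\ge1$ and $K\ge2$. For all sufficiently large $n$ and all $2\le k\le K\log n$,
\[
\Delta(M_n,p,k)\ge\Delta(\ell_\infty^n,p,k)\ge\frac c{K\log K}.
\]
Consequently, for fixed $p$ and $n\to\infty$, we have $\Delta(\ell_\infty^n,p,k(n))\to0$ if and only if $k(n)/\log n\to\infty$.
\end{proposition}

\begin{proof}
The first inequality holds because $\ell_\infty^n$ is the diagonal of $M_n$. Let $s$ be the least positive even integer with $s>20K\log(s+1)$, so that $s\le CK\log K$. Put $d=\lfloor\log n/\log(s+1)\rfloor$.

The binary entropy of $1/10$ is less than $1/2$. By the Gilbert--Varshamov bound, for large $d$ there is therefore a subgroup $\mathcal C\subset\{-1,1\}^d$ with at most $2^{d/2}$ elements whose dual code has minimum distance at least $d/10$. By the same entropy estimate, all but a fraction $o(1)$ of the points of $\{-1,1\}^d$ are at Hamming distance at least $d/10$ from $\mathcal C$.

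Divide $sd$ signs into $d$ blocks of length $s$. Let $Z\in\R^d$ be the vector of block sums, and $\chi\in\{-1,1\}^d$ the vector of block products. Choose $\eps$ uniformly from the subgroup $\{\chi\in\mathcal C\}$, and add one independent sign $\eps_0$. Every nonempty product of fewer than $sd/10$ distinct signs has mean zero. Since $sd/10>K\log n$ for large $n$, this Rademacher vector is $k$-wise independent, and also $4$-wise independent.

Let $W$ be the set of values $w$ taken by $Z$ on $\{\chi\in\mathcal C\}$ whose Euclidean norm satisfies $|w|^2\le2sd$. Then $|W|\le(s+1)^d\le n$, and $W=-W$ because $s$ is even. Consider the Rademacher sum
\[
S=\big(\eps_0(2sd-|w|^2)+2\,w\cdot Z\big)_{w\in W}.
\]
By the symmetry of $W$, for every choice of the signs,
\[
\|S\|_\infty=\max_{w\in W}\big(2sd-|w|^2+2\,w\cdot Z\big)=2sd+|Z|^2-\dist(Z,W)^2 .
\]

Under both our law and the uniform law, Chebyshev's inequality gives $|Z|^2/d\to s$ in probability. Under our law, it follows that $Z\in W$ with probability tending to one, so $\|S\|_\infty/d\to3s$ in probability. Under the uniform law, $\chi$ is uniform. Two blocks with different products have sums differing by at least $2$, so $\dist(Z,W)^2\ge2d/5$ with probability tending to one. As $\|S\|_\infty/d\le2s+s^2$ always, the ratio in \eqref{constant} is at least
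\[
\frac{3s}{3s-2/5}-o(1)\ge1+\frac1{10s}
\]
for large $n$. The last assertion follows from this and Theorem \ref{moments}.
\end{proof}

\begin{remark}
Theorem \ref{main} also compares distributions. Adding a constant diagonal entry $u$ to $A$ replaces $\lmax$ by $\max(\lmax,u)$. Taking differences in $u$, we obtain, under the hypotheses of the theorem,
\[
\PP\big(\lmax(A+S)>u+t\big)\le\PP\big(\lmax(A+\bar S)>u\big)+\frac{C\kappa\,\EE\|\bar S\|}t
\]
for all $u\in\R$ and $t>0$. The same holds with $S$ and $\bar S$ interchanged.
\end{remark}

\begin{remark}
By Theorem \ref{moments}, the Bednorz--Lata{\l}a description \cite{BL} of $\EE\max_{t\in T}|\sum t_i\eps_i|$ remains valid for $k$-wise independent signs when $T$ is finite and $k\ge C\log(2|T|)$. Likewise, the constant $\sqrt2$ of Lata{\l}a and Oleszkiewicz \cite{LO} for the comparison of first and second moments remains valid in $\ell_\infty^n$, up to a factor $1+C\log(nk)/k$, whenever that factor is at most $2$. Neither result is used in our proofs.
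\end{remark}

\begin{remark}
Two logarithmic gaps remain. For large fixed $K$ and $k=\lfloor K\log n\rfloor$, we have placed $\Delta(\ell_\infty^n,1,k)$ between $c/(K\log K)$ and $C/K$ for all large $n$, and we do not know its exact order. Nor do we know whether the factor $\log^3k$ for matrices can be removed. It arises from the $D$ levels of noise, whereas diagonal matrices need only one.
\end{remark}

\begin{thebibliography}{50}

\bibitem{Ba}
L.~Bazzi, {\it Polylogarithmic independence can fool DNF formulas}, SIAM J. Comput. {\bf 38} (2009), 2220--2272.

\bibitem{BL}
W.~Bednorz, R.~Lata{\l}a, {\it On the boundedness of Bernoulli processes}, Ann. of Math. {\bf 180} (2014), 1167--1203.

\bibitem{CT}
J.~M.~Combes, L.~Thomas, {\it Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. {\bf 34} (1973), 251--270.

\bibitem{DKS}
A.~Dembo, A.~Kagan, L.~A.~Shepp, {\it Remarks on the maximum correlation coefficient}, Bernoulli {\bf 7} (2001), 343--350.

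\bibitem{DGJSV}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio, E.~Viola, {\it Bounded independence fools halfspaces}, SIAM J. Comput. {\bf 39} (2010), 3441--3462.

\bibitem{DKN}
I.~Diakonikolas, D.~Kane, J.~Nelson, {\it Bounded independence fools degree-2 threshold functions}, Proc. FOCS, 2010.

\bibitem{FK}
M.~Forbes, Z.~Kelley, {\it Pseudorandom generators for read-once branching programs, in any order}, Proc. FOCS, 2018.

\bibitem{GKM}
P.~Gopalan, D.~Kane, R.~Meka, {\it Pseudorandomness via the discrete Fourier transform}, SIAM J. Comput. {\bf 47} (2018), 2451--2487.

\bibitem{dH}
L.~de Haan, {\it A spectral representation for max-stable processes}, Ann. Probab. {\bf 12} (1984), 1194--1204.

\bibitem{HLV}
E.~Haramaty, C.~H.~Lee, E.~Viola, {\it Bounded independence plus noise fools products}, SIAM J. Comput. {\bf 47} (2018), 493--523.

\bibitem{KSV}
A.~Klivans, K.~Stavropoulos, A.~Vasilyan, {\it Sandwiching polynomials for geometric concepts with low intrinsic dimension}, arXiv:2602.24178.

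\bibitem{Ko}
P.~Koosis, {\it The Logarithmic Integral I}, Cambridge University Press, Cambridge, 1988.

\bibitem{LO}
R.~Lata{\l}a, K.~Oleszkiewicz, {\it On the best constant in the Khinchin--Kahane inequality}, Studia Math. {\bf 109} (1994), 101--104.

\bibitem{LT}
M.~Ledoux, M.~Talagrand, {\it Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{OST}
R.~O'Donnell, R.~Servedio, L.-Y.~Tan, {\it Fooling polytopes}, arXiv:1808.04035.

\bibitem{PS}
B.~Pass, S.~Spektor, {\it On Khintchine type inequalities for $k$-wise independent Rademacher random variables}, arXiv:1708.08775.

\bibitem{Ra}
A.~Razborov, {\it A simple proof of Bazzi's theorem}, ACM Trans. Comput. Theory {\bf 1} (2009), Article 3.

\bibitem{SSS}
J.~P.~Schmidt, A.~Siegel, A.~Srinivasan, {\it Chernoff--Hoeffding bounds for applications with limited independence}, SIAM J. Discrete Math. {\bf 8} (1995), 223--250.

\bibitem{Sk}
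M.~Skorski, {\it Tight Chernoff-like bounds under limited independence}, arXiv:2209.01587.

\bibitem{Su}
K.~Suzuki, {\it Bounded independence for the inverse star discrepancy}, arXiv:2608.15865.

\end{thebibliography}
\end{document}
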